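# HIGH-ACCURACY EVALUATION COMPLEXITY OF NON-LIPSCHITZIAN VARIATIONAL INEQUALITIES IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Projection methods with a line search solve continuous variational inequalities whose solutions satisfy the Minty inequality, but they give no bound on the work required. We determine the worst-case number of operator evaluations for this class. The feasible set is a convex body in $\mathbb R^n$ of diameter at most one, the mapping is bounded by one, and no modulus of continuity is prescribed. Accuracy is measured in the sense of Goldstein, with radius $\delta$ and tolerance $\varepsilon\ge\delta$. We give a deterministic method that uses $O(n^2\ln\frac1\varepsilon\ln\frac1\delta)$ evaluations. This order is optimal, even among randomized methods, when $n\ge4$, $\varepsilon\le(4n)^{-12}$ and the feasible set contains a ball of radius $1/(2n)$. Thus removing the Lipschitz bound makes the complexity quadratic in the dimension and rules out a uniform linear rate. For mappings that are pseudo-monotone in the sense of Karamardian, we show that $O(n\ln^2\frac1\delta)$ evaluations suffice.

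KEYWORDS: Variational inequality; Minty condition; Pseudo-monotone mapping; Cutting-plane method; Oracle complexity

AMS Subject Classification: 65K15, 90C33, 90C60.

## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be non-empty, closed and convex, and let $\mathcal F:C\to\mathbb R^n$. The Variational Inequality Problem (VIP) asks for a point $x^*\in C$ with

$$\langle\mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The extragradient method of Korpelevich [13] and the subgradient extragradient method of Censor et al. [2] require Lipschitz continuity. Gibali [7] proposed an Armijo-type version of the latter for mappings that are only continuous. The monotonicity assumption used there is that every solution $x^*$ satisfies the Minty inequality

$$\langle\mathcal F(x),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.2}$$

Pseudo-monotonicity implies (1.2), and convergence proofs usually need nothing more, so the two conditions are often treated as one. Convergence under (1.2) and continuity was proved for another search rule by Solodov and Svaiter [18]; see also [11, 12].

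These results leave open what it costs to give up the Lipschitz assumption. Dang and Lan [4] obtain rates for Lipschitz and Hölder mappings, and asymptotic convergence for continuous ones. The method of Sun et al. [19] for monotone problems also converges under continuity, with rates in the Lipschitz case.

At high accuracy the natural tools are cutting planes. For monotone mappings they need no continuity, because the query points can be averaged [15]. The cutting-plane methods in [3, 8] use conditions stronger than pseudo-monotonicity. The work closest to ours is that of Anagnostides et al. [1], who gave a polynomial-time method under the Minty condition for Lipschitz mappings. Combined with centers of gravity, their idea needs $O(n\ln(L/\varepsilon))$ evaluations for a Lipschitz constant $L\ge1$; see Remark 3.8.

We study the problem with no bound on the modulus of continuity. Let $C$ be a convex body of diameter at most one, and let $\mathcal F$ be continuous with $\|\mathcal F\|\le1$. We count the evaluations of $\mathcal F$ needed to find a $(\delta,\varepsilon)$-solution (Definition 2.2), where $0<\delta\le\varepsilon\le1/2$. Our results are as follows.

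(i) If some $x^*\in C$ satisfies (1.2), then $O(n^2\ln\frac1\varepsilon\ln\frac1\delta)$ evaluations suffice (Theorem 3.7).

(ii) If $n\ge4$, $\varepsilon\le(4n)^{-12}$ and $C$ contains a ball of radius $1/(2n)$, then every randomized method needs this many, up to an absolute constant. This holds even if the solution is unique and satisfies (1.2) (Theorem 4.6).

(iii) If $\mathcal F$ is pseudo-monotone, then $O(n\ln^2\frac1\delta)$ evaluations suffice (Theorem 3.10).

For $\delta=\varepsilon$ in the range of (ii), the best accuracy that $N$ evaluations can guarantee under (1.2) is therefore $\exp(-\Theta(\sqrt N/n))$. By (ii) and (iii), replacing pseudo-monotonicity by (1.2) costs a factor of order at least $n$. We do not determine the optimal logarithmic factor in (iii).

Section 2 collects definitions and two volume estimates. Section 3 presents and analyzes the algorithms, and Section 4 proves the lower bound.

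## 2. PRELIMINARIES

Throughout, $C$ is compact and convex, has non-empty interior, and has diameter at most one. We assume $0<\delta\le\varepsilon\le1/2$. The closed Euclidean ball is denoted by $B(x,\delta)$, and the solution set of the VIP on a set $K$ by $\mathrm{SOL}(K,\mathcal F)$. This set is non-empty if $K$ is non-empty, compact and convex and $\mathcal F$ is continuous [6, Corollary 2.2.5]. For such $K$, the metric projection satisfies

$$\|y-P_K(x)\|^2\le\|y-x\|^2-\|P_K(x)-x\|^2\quad\text{for all }y\in K.\tag{2.1}$$

**Definition 2.1.** (i) A point $x^*\in C$ satisfying (1.2) is called a *Minty point*.

(ii) The mapping $\mathcal F$ is *pseudo-monotone* on $C$ if, for all $x,y\in C$,

$$\langle\mathcal F(y),x-y\rangle\ge0\ \Longrightarrow\ \langle\mathcal F(x),x-y\rangle\ge0.$$

For a pseudo-monotone mapping and any convex $K\subset C$ we thus have

$$\langle\mathcal F(x),x-p\rangle\ge0\quad\text{for all }x\in K,\ p\in\mathrm{SOL}(K,\mathcal F).\tag{2.2}$$

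Without a modulus of continuity, no fixed number of evaluations can make the usual gap $\max_{w\in C}\langle\mathcal F(x),x-w\rangle$ small. Already on $[0,1]$, an increasing function may pass from $-1$ to $1$ within an arbitrarily short interval. We therefore use the relaxation introduced by Goldstein [9] in nonsmooth optimization.

**Definition 2.2.** A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* if some $g\in\overline{\mathrm{conv}}\,\mathcal F(C\cap B(x,\delta))$ satisfies

$$\langle g,x-w\rangle\le\varepsilon\quad\text{for all }w\in C.$$

If $\|\mathcal F\|\le1$, this includes every point whose usual gap is at most $\varepsilon$ and every point within distance $\delta$ of a solution. Our lower bound therefore applies to both of these criteria. Conversely, if $\mathcal F$ has modulus of continuity $\omega$, then the usual gap of a $(\delta,\varepsilon)$-solution is at most $\varepsilon+\omega(\delta)$.

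**Notation 2.3.** For convex $A\subset C$, the *size* of $A$ is $\mu(A):=(\mathrm{vol}\,A/\mathrm{vol}\,C)^{1/n}$. A homothety of ratio $\lambda>0$ multiplies the size by $\lambda$. The center of gravity of $A$ is denoted by $\mathrm{cg}(A)$.

The next lemma is due to Grünbaum [10]. It underlies the method of centers of gravity [14, 17].

**Lemma 2.4.** *Let $A$ be compact and convex with positive volume, let $g\ne0$, and put $A'=\{z\in A\mid\langle g,z-\mathrm{cg}(A)\rangle\le0\}$. Then $0<\mathrm{vol}\,A'\le(1-1/e)\,\mathrm{vol}\,A$.*

Since $1-1/e<e^{-1/3}$, a loop that starts inside $C$ and makes such cuts while the size is at least $\eta\in(0,1)$ makes at most

$$1+3n\ln(1/\eta)\tag{2.3}$$

cuts.

**Lemma 2.5.** *Let $\|\mathcal F\|\le1$ on $C$. If $x\in C$ is not a $(\delta,\varepsilon)$-solution, then the set*

$$W(x):=\{w\in C\mid\langle\mathcal F(z),x-w\rangle>\varepsilon/2\ \text{ for all }z\in C\cap B(x,\delta)\}$$

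*has size at least $\varepsilon/2$.*

*Proof.* Apply the minimax theorem to $\langle g,x-w\rangle$ on the two compact convex sets in Definition 2.2. It gives $w\in C$ with $\langle\mathcal F(z),x-w\rangle>\varepsilon$ for all $z\in C\cap B(x,\delta)$. Hence $w+\frac\varepsilon2(C-w)\subset W(x)$. □

## 3. THE ALGORITHMS

Both algorithms stop at once and return the query point if an evaluation of $\mathcal F$ gives zero.

An Armijo search fixes a direction and varies the step. Our first algorithm fixes the step and searches over directions.

**Algorithm 3.1. The direction search algorithm**

**Step 0:** Put $L_0=C$ and $k=0$.

**Step 1:** Put $x^k=\mathrm{cg}(L_k)$ and $D=C$. While $\mu(D)\ge\varepsilon/2$, let

$$w=\mathrm{cg}(D),\qquad y=x^k+\delta(w-x^k),$$

and test whether

$$\langle\mathcal F(y),x^k-w\rangle>\varepsilon/2.\tag{3.1}$$

If so, put $y^k=y$ and go to Step 2. If not, replace $D$ by $\{z\in D\mid\langle\mathcal F(y),z-w\rangle\le0\}$. When $\mu(D)<\varepsilon/2$, stop and return $x^k$.

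**Step 2:** Put

$$L_{k+1}=\{z\in L_k\mid\langle\mathcal F(y^k),z-x^k\rangle\le0\},$$

increase $k$ by one and go to Step 1.

The second algorithm bisects on the squared radius of a ball with fixed center.

**Algorithm 3.2. The radius bisection algorithm**

**Step 0:** Choose $x^0\in C$. Put $\kappa=\delta^2/24$, $r_-=0$, $r_+=1$ and $M_-=C$. Write

$$K_r:=\{x\in C\mid\|x-x^0\|^2\le r\}.$$

**Step 1:** If $r_+-r_-\le2\kappa$, stop and return $\hat x=P_{M_-}(x^0)$. Otherwise put $r=(r_-+r_+)/2$ and $M=C$. While $\mu(M\cap K_r)\ge\kappa^3$, let $x=\mathrm{cg}(M\cap K_r)$ and replace $M$ by

$$\{z\in M\mid\langle\mathcal F(x),z-x\rangle\le0\}.$$

**Step 2:** If $\mu(M)<\kappa^2$, put $r_+=r$. Otherwise put $r_-=r$ and $M_-=M$. Go to Step 1.

**Remark 3.3.** 1. Cutting at $x^k$ with a value of $\mathcal F$ taken at a nearby point is the idea of [1]. Inner direction searches appear in Konnov's methods [12], and Davis et al. [5] use cutting planes to find descent directions of Lipschitz functions. Algorithm 3.1 combines these ideas. The main new ingredients of this paper are Lemma 3.9 and the construction in Section 4.

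2\. We do not use the convergence theorem of [7]. Its step test needs strengthening: it accepts every step for the rotation by $\pi/2$ on $\mathbb R^2$, where steps larger than one lead to divergence.

We use the following assumptions.

**Condition 3.4.** *The mapping $\mathcal F$ is continuous and $\|\mathcal F\|\le1$ on $C$.*

**Condition 3.5.** *There is a Minty point.*

**Condition 3.6.** *The mapping $\mathcal F$ is pseudo-monotone on $C$.*

### 3.1. Complexity of the direction search algorithm

**Theorem 3.7.** *Under Conditions 3.4 and 3.5, Algorithm 3.1 returns a $(\delta,\varepsilon)$-solution after at most*

$$\Big(1+3n\ln\frac2\varepsilon\Big)\Big(1+3n\ln\frac2{\delta\varepsilon}\Big)=O\Big(n^2\ln\frac1\varepsilon\,\ln\frac1\delta\Big)$$

*evaluations of $\mathcal F$.*

*Proof.* Suppose that $x^k$ is not a $(\delta,\varepsilon)$-solution. If (3.1) fails, then every $z\in W(x^k)$ satisfies

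$$\langle\mathcal F(y),x^k-z\rangle>\varepsilon/2\ge\langle\mathcal F(y),x^k-w\rangle,$$

because $y\in C\cap B(x^k,\delta)$. So $W(x^k)\subset D$ throughout Step 1, and $\mu(D)\ge\varepsilon/2$ by Lemma 2.5. Therefore the algorithm can only return a $(\delta,\varepsilon)$-solution.

Let $p$ be a Minty point. Whenever Step 2 is reached, (1.2) and (3.1) give

$$\langle\mathcal F(y^k),x^k-p\rangle\ge\langle\mathcal F(y^k),x^k-y^k\rangle>\delta\varepsilon/2.$$

Hence every $L_k$ contains $p+\frac{\delta\varepsilon}2(C-p)$ and has size at least $\delta\varepsilon/2$. Now apply (2.3) to both loops. □

**Remark 3.8.** 1. The proof does not use continuity.

2\. Suppose that $C$ contains a ball of known radius $r_0$ and is given by a separation oracle. Then $L_k$ and $D$ can be replaced by the ellipsoids of the ellipsoid method, with infeasible centers cut off by the oracle. Step 1 then stops when $D$ has less volume than a ball of radius $r_0\varepsilon/2$. The same two inclusions show that the number of arithmetic operations is polynomial in $n$ and $\ln(1/(r_0\delta))$.

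3\. Suppose that $\mathcal F$ has a known Lipschitz constant $L\ge1$, and let $w$ minimize $\langle\mathcal F(x^k),\cdot\rangle$ on $C$. Either the usual gap of $x^k$ is at most $\varepsilon$, or (3.1) holds at $y=x^k+\frac{\varepsilon}{2L}(w-x^k)$. No search is needed, and $O(n\ln(L/\varepsilon))$ evaluations suffice. This is essentially the argument of [1].

### 3.2. Complexity of the radius bisection algorithm

The key step applies (2.2) on triangles. It shows that if some cuts leave little volume, then solving the VIP on any convex neighborhood of the query points approximately solves it on $C$.

**Lemma 3.9.** *Assume Conditions 3.4 and 3.6. Let $K\subset C$ be closed and convex, let $\kappa\in(0,1)$, and let $X\subset C$ satisfy $x+\kappa(C-x)\subset K$ for all $x\in X$. Put*

$$M(X):=\{y\in C\mid\langle\mathcal F(x),y-x\rangle\le0\ \text{ for all }x\in X\}.$$

*If $\mu(M(X))<\kappa\delta\varepsilon/4$, then every $p\in\mathrm{SOL}(K,\mathcal F)$ is a $(\delta,\varepsilon)$-solution of the VIP on $C$.*

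*Proof.* Suppose that $p\in\mathrm{SOL}(K,\mathcal F)$ is not a $(\delta,\varepsilon)$-solution, and put $\tau=\kappa\delta/2$. We show that

$$p+\tau(W(p)-p)\subset M(X).\tag{3.2}$$

By Lemma 2.5, this contradicts the assumption on $\mu(M(X))$.

Fix $w\in W(p)$ and $x\in X$. Put $y=p+\tau(w-p)$ and $\beta=\langle\mathcal F(p),p-w\rangle>0$. Testing the VIP on $K$ with $x+\kappa(w-x)$ gives $(1-\kappa)\langle\mathcal F(p),x-p\rangle\ge\kappa\beta$. In particular,

$$\langle\mathcal F(p),x-p\rangle\ge\kappa\beta.\tag{3.3}$$

Let $q$ solve the VIP on the possibly degenerate triangle $T=\mathrm{conv}\{x,p,y\}$. Write it as a convex combination $q=\lambda_1x+\lambda_2p+\lambda_3y$. By (2.2) on $T$ and (3.3),

$$0\ge\langle\mathcal F(p),q-p\rangle\ge(\lambda_1\kappa-\tau)\beta.$$

Thus $\lambda_1\le\delta/2$, and so $\|q-p\|\le\lambda_1+\tau\le\delta$. Since $w\in W(p)$, it follows that

$$\langle\mathcal F(q),y-p\rangle=-\tau\langle\mathcal F(q),p-w\rangle<0.$$

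The point $q+\lambda_2(y-p)$ lies in $T$, so $\lambda_2\langle\mathcal F(q),y-p\rangle\ge0$. This forces $\lambda_2=0$, and hence $x-q=(1-\lambda_1)(x-y)$. Applying (2.2) on $T$ once more gives $\langle\mathcal F(x),x-y\rangle\ge0$, which proves (3.2). □

**Theorem 3.10.** *Under Conditions 3.4 and 3.6, Algorithm 3.2 returns a $(\delta,\delta)$-solution, and hence a $(\delta,\varepsilon)$-solution, after at most*

$$\Big\lceil\log_2\frac{12}{\delta^2}\Big\rceil\Big(1+9n\ln\frac{24}{\delta^2}\Big)=O\Big(n\ln^2\frac1\delta\Big)$$

*evaluations of $\mathcal F$.*

*Proof.* The count follows from (2.3) and the number of bisections. Since $\|\cdot-x^0\|^2$ is $2$-Lipschitz on $C$,

$$x\in K_r\ \Longrightarrow\ x+\kappa(C-x)\subset K_{r+2\kappa}.\tag{3.4}$$

Consider the final values of $r_-$, $r_+$ and $M_-$, and choose $p\in\mathrm{SOL}(K_{r_++2\kappa},\mathcal F)$.

First, $p$ is a $(\delta/2,\delta/2)$-solution. If $r_+=1$, then $p$ solves (1.1). Otherwise, let $X\subset K_{r_+}$ consist of the points queried at the level $r_+$. Then $\mu(M(X))<\kappa^2<\kappa\delta^2/16$. By (3.4), Lemma 3.9 applies with both accuracies equal to $\delta/2$.

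Second, $p\in M_-$. This follows from (2.2), because the points defining $M_-$ lie in $K_{r_-}$.

Third, $\|\hat x-x^0\|^2\ge r_--2\kappa$. If not, then $r_->0$, and (3.4) gives

$$\hat x+\kappa(M_--\hat x)\subset M_-\cap K_{r_-}.$$

The set on the left has size at least $\kappa^3$, contrary to the stopping rule of the inner loop.

Now (2.1) yields

$$\|p-\hat x\|^2\le(r_++2\kappa)-(r_--2\kappa)\le6\kappa=\delta^2/4.$$

Therefore $B(p,\delta/2)\subset B(\hat x,\delta)$. The vector $g$ that Definition 2.2 provides for $p$ satisfies $\langle g,\hat x-w\rangle\le\delta$ for all $w\in C$. □

## 4. THE LOWER BOUND

In this section we assume that

$$n\ge4,\qquad0<\delta\le\varepsilon\le(4n)^{-12},\qquad C\text{ contains a ball of radius }1/(2n).\tag{4.1}$$

Balls, cubes and regular simplices of diameter one have the last property.

A *randomized method* chooses its query points in $\mathbb R^n$ and its output as Borel functions of a random seed and the previous answers. Let $\mathcal S$ be the class of $C^\infty$ mappings $\mathcal F:\mathbb R^n\to\mathbb R^n$ with $\|\mathcal F\|\le1$ such that (1.1) has exactly one solution and this solution is a Minty point. No bound on the derivatives is imposed.

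Fix a method that makes at most $N$ evaluations and returns a $(\delta,\varepsilon)$-solution with probability at least $2/3$ for every $\mathcal F\in\mathcal S$. We may assume that it is defined for all sequences of answers and never repeats a query.

It is convenient to rescale. Center the ball in (4.1) at the origin, dilate the space by $n^2$, and multiply the mappings by $2$. The feasible set becomes $C'\supset[-1,1]^n$, the mappings are bounded by $2$, and the accuracies in Definition 2.2 become $\delta'=n^2\delta$ and $\varepsilon'=2n^2\varepsilon$. Put

$$m=\lfloor(n-1)/2\rfloor,\qquad d=n-1-m,\qquad\gamma=\varepsilon^{1/3},\qquad\rho=\delta^{1/3}.$$

Then $d\ge2$, $md\ge n^2/8$ and $\rho\le\gamma\le(4n)^{-4}$. We write $x=(a,b,t)\in\mathbb R^d\times\mathbb R^m\times\mathbb R$ and denote coordinate vectors by $e_i$.

In the following example the method must locate a vector $a^*$. A query at $a$ gives information on $a^*$ only if it nearly guesses a second vector $\theta(a)$, and these vectors are independent at well-separated points $a$.

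**Example 4.1.** Choose the following data independently:

- $a^*$, uniform on $\Gamma^d$, where $\Gamma=(-\frac12+7\rho\mathbb Z)\cap[-\frac12,\frac12]$;
- $t^*$, uniform on $[-\frac12,\frac12]$;
- for each $z\in\mathbb Z^d$, a vector $\xi_z$, uniform on $[0,1]^m$.

Put $p=(a^*,0,t^*)$ and

$$\theta(a)=\int_0^1\xi_{\lfloor a/\rho+u(1,\dots,1)\rfloor}\,du,\tag{4.2}$$

where the floor is taken in each coordinate. Fix a finite set $\Lambda\subset[0,1]$ that contains $0$ and $1$ and has gaps of length at most $\gamma$.

For $x=(a,b,t)$ with $t<t^*$, put $q=b/(t^*-t)$. Let $\bar q_j$ be the point of $\Lambda$ nearest to $q_j$, with ties broken downward, and let

$$J(x)=\{j\mid|\bar q_j-\theta_j(a)|>2\gamma\}.$$

Call $x$ *locked* if $|J(x)|\ge m/2$, and *unlocked* otherwise. Define $G:\mathbb R^n\to\mathbb R^n$ as follows.

(a) If $t>t^*$, then $G(x)=(0,0,1)$.

(b) If $x$ is locked, select $j\in J(x)$ by some Borel rule. Put $\sigma=\mathrm{sign}(\bar q_j-\theta_j(a))$ and

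$$G(x)=\sigma\,(0,\,e_j,\,\bar q_j-\sigma\gamma).$$

(c) If $x$ is unlocked or $t=t^*$, and if $\|a-a^*\|_\infty\ge\rho$, take the first $i$ with $|a_i-a_i^*|\ge\rho$. Put

$$G(x)=(\mathrm{sign}(a_i-a_i^*)\,e_i,\,0,\,0).$$

(d) At all remaining $x\ne p$, take the last $i$ with $x_i\ne p_i$ and put $G(x)=\mathrm{sign}(x_i-p_i)\,e_i$. Finally, $G(p)=0$.

The values of $G$ lie in a finite set that does not depend on the random data. At an unlocked point, case (d) gives $(0,0,-1)$.

We first transfer the guarantee of the method from smooth mappings to $G$. Let $\chi(a)$ be the projection of $(a-a^*)/\rho$ onto $[-1,1]^d$, and put

$$v(a)=(\chi(a),-\theta(a),1).$$

The integrands of (4.2) at $a$ and $a'$ differ on a set of measure at most $\|a-a'\|_1/\rho$. Consequently,

$$\|v(a)-v(a')\|\le\frac{\sqrt{1+md}}{\rho}\,\|a-a'\|\le\frac n\rho\,\|a-a'\|.\tag{4.3}$$

Call a vector $g$ *admissible at* $x\ne p$ if $\|g\|\le2$, $\langle g,x-p\rangle>0$, and

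$$\|a-a^*\|_\infty<\rho\quad\text{or}\quad\langle g,v(a)\rangle>\gamma.$$

For fixed $x$, the admissible vectors form a convex set. For fixed $g$, the points at which it is admissible form an open set.

**Lemma 4.2.** *The vector $G(x)$ is admissible at every $x\ne p$.*

*Proof.* In cases (a) and (c) we have $\langle G(x),x-p\rangle>0$ and $\langle G(x),v(a)\rangle=1$. In case (d) we have $\langle G(x),x-p\rangle>0$ and $\|a-a^*\|_\infty<\rho$.

In case (b), $\|G(x)\|\le2$ and

$$\langle G(x),v(a)\rangle=|\bar q_j-\theta_j(a)|-\gamma>\gamma,$$

$$\langle G(x),x-p\rangle=(t^*-t)\big(\sigma(q_j-\bar q_j)+\gamma\big).$$

If $q_j\in[0,1]$, then $|q_j-\bar q_j|\le\gamma/2$. If $q_j>1$, then $\bar q_j=1$ and $\sigma=1$. If $q_j<0$, then $\bar q_j=0$ and $\sigma=-1$. In each case the last inner product is positive. □

Call a run *successful* if its output $(a,b,t)$ satisfies $\|a-a^*\|_\infty<2\rho$.

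**Lemma 4.3.** *For every value of the data and every Borel rule in (b), the run on $G$ is successful with probability at least $2/3$.*

*Proof.* Let $g_1,\dots,g_l$ be the non-zero values of $G$. The Borel sets $E_i=G^{-1}(g_i)$ partition $\mathbb R^n\setminus\{p\}$. The expected number of queries that the run on $G$ makes in a set defines a finite Borel measure. By inner regularity, for each $\eta>0$ there are compact sets $H_i\subset E_i$ such that, with probability at least $1-\eta$, all queries lie in

$$H=\{p\}\cup H_1\cup\dots\cup H_l.$$

Let $O_i$ be the open set where $g_i$ is admissible, with all $H_j$, $j\ne i$, removed. Then $E_i\subset O_i$ by Lemma 4.2. Let $O_0$ be an open ball around $p$ of radius less than $\rho$ that misses every $H_i$. Take a smooth partition of unity $\phi_0,\dots,\phi_l$ subordinate to this cover of $\mathbb R^n$, and put

$$\mathcal F(x)=\phi_0(x)(x-p)+\sum_{i=1}^l\phi_i(x)g_i.$$

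Then $\mathcal F=G$ on $H$. By convexity, $\mathcal F(x)$ is admissible at every $x\ne p$. In particular, $p$ is the only solution on $C'$, and it is a Minty point. So the guarantee of the method applies to $\mathcal F$.

Let $x=(a,b,t)\in C'$ satisfy $\|a-a^*\|_\infty\ge2\rho$, and put $w=p-v(a)/2\in[-1,1]^n$. For $z\in B(x,\delta')$, admissibility, the inequality $\delta'\le\rho$ and (4.3) give

$$\begin{aligned}\langle\mathcal F(z),x-w\rangle&=\langle\mathcal F(z),z-p\rangle+\langle\mathcal F(z),x-z\rangle+\tfrac12\langle\mathcal F(z),v(a)\rangle\\&\ge-2\delta'+\frac\gamma2-\frac{n\delta'}\rho\\&=\frac\gamma2-2n^2\rho^3-n^3\rho^2\ \ge\ \frac\gamma4\ >\ \varepsilon'.\end{aligned}$$

Thus $x$ is not a $(\delta',\varepsilon')$-solution. It follows that the run on $\mathcal F$ is successful with probability at least $2/3$. With probability at least $1-\eta$ it coincides with the run on $G$. Let $\eta\to0$. □

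We now randomize the rule in (b). In the *random experiment*, the data are drawn as in Example 4.1, and each query comes with a new independent uniform permutation of $\{1,\dots,m\}$. The index $j$ is the first element of $J(x)$ in that permutation.

**Lemma 4.4.** *The random experiment is successful with probability at least $2/3$.*

*Proof.* Partition $\mathbb R^n$ into half-open cubes of side $h$, and attach an independent uniform permutation to each cube. Each outcome defines a Borel rule in (b). By Lemma 4.3, the resulting run is successful with probability at least $2/3$.

This run can be coupled with the random experiment so that the two agree until some cube is visited twice. The finitely many queries of the random experiment are distinct, so the probability of a second visit tends to zero as $h\to0$. □

For a fixed seed, only finitely many query points can occur, because there are finitely many possible answers. Almost surely $t^*$ is not the last coordinate of any of them. We may therefore fix the seed and $t^*$ so that no query has $t=t^*$ and the conditional probability of success is at least $2/3$. All probabilities below are conditional on this choice.

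Go through the unlocked queries in order. Declare the component $a$ of such a query a *site* if its $\|\cdot\|_\infty$-distance from every earlier site exceeds $2\rho$. Let $Z$ be the number of sites. The next lemma shows that sites are expensive and that many are needed.

**Lemma 4.5.** *For every integer $k\ge0$,*

$$\mathbb P(Z\ge k)\le5^N\gamma^{mk/4},\tag{4.4}$$

$$\mathbb P(Z\le k\text{ and the run is successful})\le3^{k+1}\rho^{d/2}.\tag{4.5}$$

*Proof.* (i) By (4.2), $\theta(a)$ is a convex combination of at most $d+1\le n$ vectors $\xi_z$, all with $\|z-a/\rho\|_\infty<1$. Its coordinates are independent. Each has density at most $n$, because one of the weights is at least $1/n$. So a fixed point with $t<t^*$ is unlocked with probability at most

$$2^m(4n\gamma)^{m/2}=(16n\gamma)^{m/2}\le\gamma^{m/4}.\tag{4.6}$$

For fixed points whose components $a$ are pairwise more than $2\rho$ apart in $\|\cdot\|_\infty$, these events involve disjoint families of the $\xi_z$. They are therefore independent.

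Condition on $a^*$. For each query with $t<t^*$, record either the symbol "unlocked" or the pair $(j,\sigma)$. A complete record $R$ determines all queries, answers and sites. Let $\ell(R)$ be its number of locked queries.

Given $\theta$ and the past, each pair $(j,\sigma)$ has probability at most $2/m$. Hence, given $\theta$, the record $R$ has probability at most $(2/m)^{\ell(R)}$. This probability is zero unless the queries that define its sites are really unlocked. If $R$ has at least $k$ sites, averaging over $\theta$ and using (4.6) gives

$$\mathbb P(R)\le(2/m)^{\ell(R)}\gamma^{mk/4}.$$

At each query, the weights of the possible symbols sum to at most $1+2m\cdot\frac2m=5$. Thus $\sum_R(2/m)^{\ell(R)}\le5^N$, and (4.4) follows.

(ii) Condition instead on $\theta$ and on all the permutations. The run is then a function of $a^*$. We encode it by a word in the letters $=,+,-$.

Keep a pointer $i$, initially equal to $1$. When a new site $c$ appears, do the following:

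1. While $i\le d$ and $|c_i-a_i^*|\le3\rho$, write $=$ and increase $i$ by one.
2. If then $i\le d$, write the sign of $c_i-a_i^*$.

Since $\Gamma$ has spacing $7\rho$, each letter $=$ determines the corresponding coordinate of $a^*$ from $c$.

The letters written so far determine the answer to every unlocked query with $\|a-c\|_\infty\le2\rho$. Indeed, the coordinates of $a^*$ before the pointer are known. If $i\le d$, then $|a_i-a_i^*|>\rho$ and the sign of $a_i-a_i^*$ is known, which settles case (c). If $i>d$, then all of $a^*$ is known.

Every unlocked query is within $2\rho$ of a site that has appeared by the time it is answered. Whether a query is unlocked does not depend on $a^*$, and neither do the answers to the other queries. By induction, the word determines the whole run.

If $Z\le k$, the word has length at most $k+d$, and there are fewer than $3^{k+d+1}$ such words. Each output is successful for at most one value of $a^*$. Since $|\Gamma|\ge1/(7\rho)$, the probability in (4.5) is at most $3^{k+1}(21\rho)^d$. Finally, $21\rho\le\rho^{1/2}$. □

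We can now prove the lower bound.

**Theorem 4.6.** *Assume (4.1). Suppose that a randomized method makes at most $N$ evaluations and returns a $(\delta,\varepsilon)$-solution with probability at least $2/3$ for every $\mathcal F\in\mathcal S$. Then*

$$N\ge\frac{n^2}{5000}\,\ln\frac1\varepsilon\,\ln\frac1\delta.$$

*Consequently, under (4.1), the deterministic and the randomized evaluation complexity of the class defined by Conditions 3.4 and 3.5 are both $\Theta(n^2\ln\frac1\varepsilon\ln\frac1\delta)$. The same holds if every solution is required to be a Minty point.*

*Proof.* Put $k=\lfloor\frac d8\ln\frac1\rho\rfloor$, so that $3^k\le\rho^{-d/4}$. Since $d\ge2$ and $\rho\le2^{-16}$, the right-hand side of (4.5) is at most $3\rho^{d/4}\le3/256$. The run is successful with probability at least $2/3$, so $\mathbb P(Z\ge k+1)\ge1/2$. By (4.4),

$$N\ln5+\ln2\ \ge\ \frac{m(k+1)}4\ln\frac1\gamma\ \ge\ \frac{md}{32}\ln\frac1\gamma\,\ln\frac1\rho\ \ge\ \frac{n^2}{2304}\ln\frac1\varepsilon\,\ln\frac1\delta.$$

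By (4.1), the last quantity exceeds $7$. Hence $N$ is at least half of it, which proves the lower bound. Both classes in the statement contain $\mathcal S$, and Theorem 3.7 gives the matching upper bound. □

**Remark 4.7.** Under (4.1), the factor $n$ in Theorem 3.10 is necessary, as it is in convex minimization [16]. To see this in the original scale, take $p$ uniform on a cube of side $2n^{-2}$ in $C$. Let $\mathcal F$ be the gradient of a symmetric mollification of $\|\cdot-p\|_\infty$ of radius $h\le\varepsilon$. By convexity, every $(\delta,\varepsilon)$-solution satisfies $\|x-p\|_\infty\le\varepsilon+2\delta+h\le4\varepsilon$.

The unmollified gradient takes only $2n$ values. For each seed it therefore leads to at most $(2n)^N$ outputs and to finitely many query points, almost surely all of them points of differentiability. Letting $h\to0$ gives $(2n)^N(4\varepsilon n^2)^n\ge2/3$, and so $N\ge n$. Whether $O(n\ln\frac1\delta)$ evaluations suffice under Conditions 3.4 and 3.6 remains open.
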